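\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VC}{\mathsf{VCDim}}
\newcommand{\E}{\mathbb{E}}

\title{On Learning Trustable Verifiers: A Leave-One-Out Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A verifier for Chain-of-Thought reasoning is most useful when no faulty trace can get past it. Balcan, Blum, Li and Sharma showed that such a verifier can be learned from correct traces alone, by intersecting all consistent candidates in a class $H$. The sample complexity is linear in $|H|$, which is best possible in general, and linear in the VC dimension when $H$ is intersection-closed. Their proof consists of a union bound over the subsets of $H$, an appeal to the optimal PAC bound for the closure algorithm, and two lower-bound arguments. We give a short proof that relies on no outside result. Both upper bounds follow from one inequality between the failure probabilities on $t$ and on $t-1$ examples. Both lower bounds follow from conditioning on a given trace being absent from the sample. The same conditioning shows that the upper bound for finite classes is tight in all of its parameters.
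\end{abstract}

\section{Introduction}

A language model whose reasoning is rejected can revise it and try again. A verifier used in this way has to reject every faulty trace, including traces unlike any it was trained on, and still accept most correct ones. Balcan, Blum, Li and Sharma~\cite{BBLS25} formalize this goal in their strongest model of verification, $\gamma$-TVPAC learning, where the learner sees random problems with one random correct trace for each.

Their main result for this model concerns the intersection of all verifiers in a class $H$ that accept the training data. This intersection never accepts a faulty trace. Moreover,
\[
O\left(\frac{1}{\eta\epsilon}\Big(|H|+\log\frac1\delta\Big)\right)
\]
examples ensure, with probability $1-\delta$, that it accepts a $1-\eta$ fraction of the correct traces on a $1-\epsilon$ fraction of the problems \cite[Theorem~4.9]{BBLS25}. For intersection-closed classes, $|H|$ can be replaced by the VC dimension \cite[Theorem~A.4]{BBLS25}. For general classes, $\Omega(|H|)$ examples are necessary \cite[Theorems~4.10 and~4.11]{BBLS25}.

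We prove all four statements from two observations. The first is that in a sample of size $t$, at most $d$ examples can change the output by being left out, where $d$ is $|H|-1$ or the VC dimension, respectively. So if the learner fails on $t$ examples, then most likely it had already failed on the first $t-1$, and the last example did not expose the failure. For the failure probability $F_t$, this reads
\[
\Big(1-\frac dt\Big)F_t\le(1-\eta\epsilon)F_{t-1},
\]
and hence $F_t$ decays geometrically once $t$ passes $2d/(\eta\epsilon)$. The second observation is that a sample which happens to miss a trace looks exactly like a sample for a target that forbids the trace. A sound learner must therefore reject it.

\subsection{Contributions}

Table~\ref{tab:comparison} sets the two treatments side by side.

\begin{itemize}
\item We prove the upper bound for finite classes, for the same algorithm and under the same assumptions, with sample size $\frac{2}{\eta\epsilon}(|H|-1+\ln\frac1\delta)$ (Theorem~\ref{thm:finite}). The proof uses no union bound and no concentration inequality.
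\item A few more lines give the bound for intersection-closed classes (Theorem~\ref{thm:closed}). This removes the one substantial external ingredient of the original proof, a theorem of Darnst\"adt~\cite{Dar15}.
\item We derive both lower bounds from a single inequality (Theorem~\ref{thm:lower}). It also gives a lower bound that matches Theorem~\ref{thm:finite} in $|H|$, $\eta$, $\epsilon$ and $\delta$ together (Appendix~\ref{app:tight}).
\end{itemize}

\noindent The simplification we claim is for the result as a whole. For finite classes alone, the original union bound can be trimmed to about the length of our argument, and it has better constants (Remark~\ref{rem:compare}). We do not revisit the SVPAC and TVPAC models of~\cite{BBLS25}, in which negative examples are available.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Statement in \cite{BBLS25} & Proof there & Proof here\\
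\midrule
Finite classes (4.9) & union bound over $2^{|H|}$ subsets & inequality \eqref{eq:step}\\
Intersection-closed classes (A.4) & cites \cite{AO07,Dar15} & inequality \eqref{eq:step}\\
Proper lower bound (4.10) & random target, posterior given the sample & inequality \eqref{eq:unseen}\\
Improper lower bound (4.11) & random target, count of unseen blocks & inequality \eqref{eq:unseen}\\
\bottomrule
\end{tabular}
\caption{The four parts of the result and what their proofs rest on.}
\label{tab:comparison}
\end{table}

\subsection{Related work}

{\it Learning verifiers.} The model and the statements that we reprove are from~\cite{BBLS25}. Their union bound is Occam's razor~\cite{BEHW87} applied to intersections of members of $H$. For finite classes one can also follow Valiant's analysis of conjunctions~\cite{Val84}, counting eliminated verifiers and applying a binomial tail bound. Neither argument covers infinite classes such as intervals. An online version of the model is developed in~\cite{BBFLS26}, where a sound learner can be forced to make $|H|-1$ mistakes.

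{\it The closure algorithm.} Intersecting all consistent hypotheses is the classical way to learn with one-sided error~\cite{Nat87,HSW90}. The shattering step in Theorem~\ref{thm:closed} is the usual argument for spanning sets from~\cite{HSW90}, applied to prefixes of traces. The optimal PAC bound for this algorithm was left open by Auer and Ortner~\cite{AO07}. Darnst\"adt~\cite{Dar15} proved it using the disagreement coefficient, and Hanneke~\cite{Han16} gave a proof by recursively splitting the sample.

{\it Stable compression and scenario optimization.} The simplest earlier routes we know to both upper bounds go through sample compression. Bousquet, Hanneke, Moran and Zhivotovskiy~\cite{BHMZ20} start from a stable compression scheme of size $d$, cut the sample into $2d$ blocks, and take a union bound over $\binom{2d}{d}$ sets of blocks. Closest to our argument is that of Berger~\cite{Ber25}, in the line of work on scenario optimization~\cite{CG08}. He makes the compression set unique by tie-breaking, compares two sample sizes, and sums over all positions of the compression set. Iterating our inequality gives exactly the expression in his Theorem~2, so the resulting tail bound is not new. Tail probabilities indexed by the sample size also appear in the recent preprint~\cite{Fou26}, and we claim no priority for the inequality as an abstract fact. Our contribution is the direct proof for verifiers, which needs no compression set.

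{\it Leave-one-out arguments.} It is classical that the last example is one of $d$ distinguished examples with probability at most $d/t$, and that this bounds the expected error~\cite{VC74,HLW94,GW01}. We apply this symmetry inside the failure event, which yields a high-probability bound directly.

{\it Lower bounds.} Our hard class is that of~\cite{BBLS25}, with each block of traces shrunk to one trace and an all-accepting verifier added. Appendix~\ref{app:tight} uses the standard device of placing most of the probability on uninformative points~\cite{EHKV89}.

\section{Setup and Definitions}

Let $X$ be a set of problems, $\Sigma$ a set of reasoning steps, and $T\ge1$ the length of a trace. A \emph{verifier} is a map $h:X\times\Sigma^*\to\{\text{YES},\text{NO}\}$. An \emph{example} is a pair $z=(x,\tau)\in X\times\Sigma^T$. Its \emph{prefixes} are the pairs $(x,\tau_j)$ for $1\le j\le T$, where $\tau_j$ consists of the first $j$ steps of $\tau$. A verifier \emph{accepts} $z$ if it says YES on every prefix of $z$, and \emph{rejects} $z$ otherwise. The \emph{intersection} of a family of verifiers says YES exactly where all of them do. It therefore accepts exactly the examples that all of them accept.

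The learner knows a class $H$ that contains an unknown target $h^*$. The correct traces for a problem $x$ form the set $g(x)=\{\tau\in\Sigma^T: h^*\text{ accepts }(x,\tau)\}$. To generate an example, we draw $x$ from a distribution $D$ and then draw $\tau$ from a distribution $\tilde D_{\mid x}$ on $g(x)$. We write $P$ for the law of $(x,\tau)$. As usual, all events under discussion are assumed measurable.

\begin{definition}[soundness and $\gamma$-completeness]
A verifier $h$ is \emph{sound} for $x$ if it rejects $(x,\tau)$ for every $\tau\in\Sigma^T\setminus g(x)$. It is \emph{$\gamma$-complete} for $x$ if $\Pr_{\tau\sim\tilde D_{\mid x}}[h\text{ accepts }(x,\tau)]\ge\gamma$.
\end{definition}

\begin{definition}[$\gamma$-TVPAC learning \cite{BBLS25}]
Let $\epsilon,\delta\in(0,1)$. A possibly randomized learner \emph{$\gamma$-TVPAC learns $H$ from $m$ examples} if the following holds for all $h^*\in H$, $D$ and $(\tilde D_{\mid x})_x$. Given a sample from $P^m$, with probability at least $1-\delta$ its output $h$ satisfies
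\[
\Pr_{x\sim D}[h\text{ is sound and $\gamma$-complete for }x]\ge1-\epsilon.
\]
The learner is \emph{proper} if its output always lies in $H$.
\end{definition}

\begin{definition}[intersection-closed classes]
Let $A\subseteq X\times\Sigma^*$ be a finite set on which some member of $H$ always says YES. The \emph{closure} of $A$ is the intersection of all such members. The class $H$ is \emph{intersection-closed} if it contains the closure of every such $A$.
\end{definition}

\noindent Finally, $\VC(H)$ is the largest size of a subset of $X\times\Sigma^*$ that $H$ shatters, that is, labels in every possible way.

\section{Trustable Verification}

\subsection{Upper bounds by leaving out the last example}

We analyze the learner of~\cite{BBLS25}, restated as Algorithm~\ref{alg:intersection}.\footnote{Consistency is written there as $h(x,\tau)=1$. We read this as a YES on every prefix, which is how that paper runs a verifier on a trace and defines completeness. If verifiers instead judge a whole trace in one call, our proofs hold with each example regarded as its own only prefix.} We begin with finite classes.

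\begin{algorithm}[t]
\caption{Intersection of Consistent Verifiers \cite{BBLS25}}
\label{alg:intersection}
\begin{algorithmic}[1]
\REQUIRE A class $H$ and a sample $S=(z_1,\dots,z_m)$ of correct examples.
\STATE $H_S\gets\{h\in H: h\text{ accepts } z_1,\dots,z_m\}$.
\STATE {\bf return} the intersection of $H_S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 4.9]{BBLS25}}]\label{thm:finite}
Let $H$ be finite and put $d=|H|-1$. For all $\eta,\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:intersection} $(1-\eta)$-TVPAC learns $H$ from any
\[
m\ge\frac{2}{\eta\epsilon}\Big(d+\ln\frac1\delta\Big)
\]
examples. Its output is always sound for every $x\in X$.
\end{theorem}

\begin{proof}
The output is sound everywhere because $h^*\in H_S$. Call a verifier \emph{bad} if the problems for which it is not $(1-\eta)$-complete have probability more than $\epsilon$. A bad verifier rejects a fresh example with probability at least $p=\eta\epsilon$. Let $\hat h_t$ be the output on $z_1,\dots,z_t$, and let $F_t=\Pr[\hat h_t\text{ is bad}]$. We must show that $F_m\le\delta$.

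{\it Few examples are pivotal.} Call an index $i\le t$ \emph{pivotal} for $z_1,\dots,z_t$ if some $h_i\in H$ rejects $z_i$ and accepts $z_j$ for every other $j\le t$. The verifiers $h_i$ differ from one another and from $h^*$, so at most $d$ indices are pivotal.

{\it Leaving out the last example.} For every $t\ge1$,
\begin{equation}\label{eq:step}
\Big(1-\frac dt\Big)F_t\;\le\;\Pr[\hat h_t\text{ is bad and $t$ is not pivotal}]\;\le\;(1-p)F_{t-1}.
\end{equation}
For the left inequality, note that $\hat h_t$ does not depend on the order of the examples. So, given that it is bad, all $t$ indices are equally likely to be pivotal, each with probability at most $d/t$. For the right inequality, if $t$ is not pivotal, then every $h\in H$ that accepts $z_1,\dots,z_{t-1}$ also accepts $z_t$, and so $\hat h_{t-1}=\hat h_t$. On the middle event, then, $\hat h_{t-1}$ is bad and yet accepts the fresh example $z_t$.

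{\it Sample complexity.} For $t>2d/p$, inequality \eqref{eq:step} and $1-p\le(1-p/2)^2$ give $F_t\le(1-p/2)F_{t-1}$. Starting from $F_{\lfloor 2d/p\rfloor}\le1$, we get
\[
F_m\le(1-p/2)^{m-2d/p}\le e^{d-pm/2}\le\delta.\qedhere
\]
\end{proof}

\noindent Finiteness was used only to count the pivotal indices. For intersection-closed classes, the VC dimension bounds this count.

\begin{theorem}[{\cite[Theorem A.4]{BBLS25}}]\label{thm:closed}
If $H$ is intersection-closed and has finite VC dimension, then the conclusion of Theorem~\ref{thm:finite} holds with $d=\VC(H)$.
\end{theorem}

\begin{proof}
For each pivotal $i$, choose a prefix $u_i$ of $z_i$ on which $h_i$ says NO. Since $h_i$ says YES on $u_j$ for $j\ne i$, these prefixes are distinct. Let $A$ be any subset of them. Its closure is defined, because $h^*$ says YES on $A$, and it lies in $H$. This closure says YES on $A$, and it says NO on each $u_i\notin A$, because $h_i$ is among the verifiers intersected. So $H$ shatters the $u_i$, and at most $d$ indices are pivotal. The rest of the proof above is unchanged.
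\end{proof}

\noindent Since $\VC(H)\le\log_2|H|$, this includes the logarithmic bound for finite intersection-closed classes \cite[Corollary~A.5]{BBLS25}.

\begin{remark}\label{rem:compare}
{\it Comparison with earlier proofs.} The union bound of~\cite{BBLS25} gives sample size $(|H|\ln2+\ln\frac1\delta)/(\eta\epsilon)$, and ours is less than three times this. That argument enumerates the possible outputs, which is why a separate theorem is needed there for infinite classes. Compression arguments enumerate subsamples instead, and must first exhibit a small subsample that determines the output. The proof above enumerates neither. The pivotal examples need not determine the output at all: if every example occurs twice, none is pivotal. Even so, chaining \eqref{eq:step} over $t=s+1,\dots,m$, for any $d\le s\le m$, recovers Berger's bound~\cite{Ber25} in the form $F_m\le\binom md\binom sd^{-1}(1-p)^{m-s}$.
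\end{remark}

\subsection{Lower bounds by leaving out one trace}\label{sec:lower}

We now show that no learner avoids the linear dependence on $|H|$. Fix a size $3\le N\le|\Sigma|^T$ and put $n=N-1$. Choose a problem $x_0$ and distinct examples $w_0,\dots,w_n\in\{x_0\}\times\Sigma^T$. Let $f_0$ say YES everywhere, and for $1\le i\le n$ let $f_i$ say NO on $w_i$ only. The class $H_N=\{f_0,\dots,f_n\}$ has size $N$.

\begin{theorem}[{cf.\ \cite[Theorems 4.10 and 4.11]{BBLS25}}]\label{thm:lower}
Let $\epsilon,\delta\in(0,1)$, and suppose a learner $\gamma$-TVPAC learns $H_N$ from $m$ examples.
\begin{enumerate}
\item[(a)] If the learner is proper, then $m\ge(n-1)\ln((1-\delta)n)$, even when $\gamma=0$.
\item[(b)] If $\gamma=\frac12$, then $m\ge\frac{1-3\delta}{2-2\delta}\,n$, whether or not the learner is proper.
\end{enumerate}
In both cases $m=\Omega(N)$ for every fixed $\delta<\frac13$.
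\end{theorem}

\begin{proof}
Run the learner with target $f_0$ and $P$ uniform on $w_1,\dots,w_n$. Let $R$ be the number of these $n$ examples that its output rejects. The sample misses $w_i$ with probability $(1-1/n)^m$. Given this event, it is i.i.d.\ uniform on the other $n-1$ examples, which is a valid training distribution for the target $f_i$. With conditional probability at least $1-\delta$, the output is therefore sound for $x_0$ with respect to $f_i$, that is, it rejects $w_i$. Summing over $i$,
\begin{equation}\label{eq:unseen}
\E[R]\ge n(1-\delta)(1-1/n)^m.
\end{equation}

For (a), a proper learner has $R\le1$, and the bound follows from \eqref{eq:unseen} and $1-1/n\ge e^{-1/(n-1)}$. For (b), completeness gives $R\le n/2$ with probability at least $1-\delta$, so $\E[R]\le(1+\delta)n/2$. The bound follows from \eqref{eq:unseen} and $(1-1/n)^m\ge1-m/n$.
\end{proof}

\begin{remark}
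In the hard instances of~\cite{BBLS25}, the trace is uniform over all of $g(x_0)$. To have this property here, make every $f_i$, including $f_0$, also say NO on each element of $\{x_0\}\times\Sigma^T$ other than $w_1,\dots,w_n$. The proof does not change.
\end{remark}

\section{Discussion}

The upper and lower bounds turn on the same configuration: a set of correct examples, each rejected by some verifier that accepts all the others. If such sets have size at most $d$, then \eqref{eq:step} holds, with no other assumption on $H$. In the class $H_N$ there is such a set of size $N-1$, and a sound learner cannot safely accept one of its members before seeing it.

Our lower bound places the whole set on a single problem. If it is spread over many problems, a learner may profit from being allowed to be unsound on an $\epsilon$ fraction of them. It would be interesting to know whether a refinement of the pivotal count gives the $\gamma$-TVPAC sample complexity of each individual class.

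\appendix

\section{Tightness in All Parameters}\label{app:tight}

The lower bounds of~\cite{BBLS25} concern only the dependence on $|H|$. Making the examples $w_i$ rare shows that, in the worst case over classes of a given size, Theorem~\ref{thm:finite} is optimal up to a factor of $20$.

\begin{theorem}
Let $|X|\ge2$ and $\eta,\epsilon,\delta\in(0,\frac14]$. If a learner $(1-\eta)$-TVPAC learns the class $H_N$ of Section~\ref{sec:lower} from $m$ examples, then
\[
m\ge\frac{1}{40\eta\epsilon}\Big(N-1+\ln\frac1\delta\Big).
\]
\end{theorem}

\begin{proof}
Let $k\in\{1,n\}$. Let $P$ give mass $q=4\eta\epsilon/k$ to each of $w_1,\dots,w_k$, mass $2\epsilon(1-2\eta)\ge\epsilon$ to $w_0$, and the remaining mass $1-2\epsilon$ to one example whose problem is not $x_0$. Run the learner with target $f_0$, and let $R$ count the examples among $w_1,\dots,w_k$ that its output rejects.

For $1\le i\le k$, the distribution $P(\,\cdot\mid z\ne w_i)$ is valid for the target $f_i$, and it gives the problem $x_0$ probability more than $\epsilon$. So, given that the sample misses $w_i$, the output rejects $w_i$ with probability at least $1-\delta$. As in \eqref{eq:unseen},
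\[
\E[R]\ge k(1-\delta)(1-q)^m.
\]
Under $P$ itself, $x_0$ has probability $2\epsilon>\epsilon$, and each of $w_1,\dots,w_k$ has conditional probability $2\eta/k$ given $x_0$. Completeness for $x_0$ thus gives $R\le k/2$ with probability at least $1-\delta$.

For $k=n$, we obtain $1-mq\le(1-q)^m\le\frac{1+\delta}{2-2\delta}\le\frac56$, so $24\eta\epsilon m\ge n$. For $k=1$, we have $\E[R]\le\delta$ and $q\le\frac14$. Hence $e^{-2qm}\le(1-q)^m\le\frac{\delta}{1-\delta}\le\sqrt\delta$, so $16\eta\epsilon m\ge\ln\frac1\delta$. Adding the two bounds proves the theorem.
\end{proof}

\end{document}
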